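# Subexponential Dictionaries with the Subspace Nullspace Property at Arbitrary Angles

Claude

*Autonomous unpublished manuscript*

## Abstract

The subspace nullspace property (SNSP) characterizes the dictionaries for which $\ell_1$-minimization represents every point of a union of subspaces by columns from its own subspace. The usual way to obtain it is to sample each $d$-dimensional subspace densely, which costs $(C/\theta)^d$ columns when the smallest angle is $\theta$. We show that the dependence on the angle and the exponential dependence on $d$ both disappear when the columns may be chosen and scaled freely. Any $n$ pairwise disjoint subspaces of largest dimension $d$ admit an SNSP dictionary with at most $3n\,e^{19\sqrt{nd}}$ columns and dual extreme points in total. For fixed $n$, the least possible value of this total is $e^{\Theta(\sqrt d)}$ for every such arrangement. If the coefficients are constrained to be nonnegative, a total polynomial in $d$ suffices for fixed $n$. Finally, for $n$ disjoint planes the worst-case number of columns is $\Theta(n^2)$.

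## 1. Introduction

Sparse subspace classification and clustering (Wright et al., 2009; Elhamifar & Vidal, 2013) write a point as a combination of dictionary columns with least $\ell_1$-norm, and read its class from the columns used. Their correctness rests on *subspace-preserving recovery*: only columns from the point's own subspace should appear. Kaba et al. (2021) proved that this holds for all points exactly when the dictionary has the *subspace nullspace property* (SNSP). They reduced the SNSP to a test on finite sets of extreme points and noted that these sets can be large. Their characterization needs no normalization, and they showed that rescaling the columns can change the outcome. This raises the question of how small an SNSP dictionary can be when its columns and their lengths are chosen well.

For independent subspaces, any bases will do (Elhamifar & Vidal, 2013). Otherwise, the available guarantees compare the spread of the columns with the separation of the subspaces (Soltanolkotabi & Candès, 2012; Elhamifar & Vidal, 2013; You & Vidal, 2015; Robinson et al., 2019). For a general arrangement with smallest angle $\theta$, the condition of You & Vidal (2015) is met by a net of $(C/\theta)^d$ unit vectors in each subspace. We know of no earlier bound for general arrangements that is independent of $\theta$ or subexponential in $d$.

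This paper gives a bound with both properties. We measure a dictionary by its *size*: the number of columns plus the number of dual extreme points, summed over the classes. For $n$ pairwise disjoint subspaces of largest dimension $d$, and columns of unrestricted length, the contributions are as follows.

- Every arrangement has an SNSP dictionary of size at most $3n\,e^{19\sqrt{nd}}$, whatever the angles and the ambient dimension (Thm. 2).
- For fixed $n$, this is optimal for every arrangement, up to the constant in the exponent. The lower bound is the Figiel–Lindenstrauss–Milman inequality, which holds even for dictionaries without the SNSP. We attain it along a range of trade-offs between columns and dual extreme points (Thm. 1 and Cor. 1).
- With nonnegative coefficients, size $O(d^{3n-4})$ suffices for fixed $n$ (Thm. 3). The superpolynomial size is therefore due to sign symmetry.
- There are $n$ disjoint planes in $\mathbb R^4$ that require $\Omega(n^2)$ columns, which matches our construction for $d=2$ (Thm. 4).

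## 2. Preliminaries and Problem Formulation

### 2.1. Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\mathcal K(\mathbf X)$ for the convex hull of the columns of $\mathbf X$ and their negatives.

A *gauge* on $\mathbb R^m$ is a maximum $h$ of finitely many linear forms that is positive away from the origin. An even gauge is a *polyhedral norm*. The ball $\{h\le1\}$ is a polytope, whose numbers of vertices and facets we denote by $v(h)$ and $f(h)$. The *cones* of $h$ are the cones generated by the nonempty proper faces of its ball. The gauge is linear on each cone, and their relative interiors partition $\mathbb R^m\setminus\{0\}$.

For a cone $C$ of $h$, let $\varphi(C)$ be the number of full-dimensional cones containing it. Its *angle* $\alpha(C)$ is the probability that a standard Gaussian vector of $\operatorname{span}C$ lies in $C$. Define
$$A_r(h)=\sum_{\operatorname{codim}C=r}\alpha(C),\qquad W_r(h)=\sum_{\operatorname{codim}C=r}\alpha(C)\varphi(C),\qquad T(h)=1+\sum_{r\ge0}A_r(h).$$
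Then $A_0=W_0=1$, $W_r\le fA_r$ and $A_r<T$.

We use the following theorem of Figiel, Lindenstrauss & Milman (1977). There is an absolute constant $c_0>0$ such that every $k$-dimensional origin-symmetric polytope with $v$ vertices and $f$ facets satisfies
$$\log v\cdot\log f\ \ge\ c_0k.\tag{1}$$

### 2.2. The Size of a Subspace-Preserving Dictionary

Let $\mathcal S_1,\dots,\mathcal S_n\subset\mathbb R^D$, $n\ge2$, be subspaces of dimensions $d_i\ge1$, and put $d=\max_i d_i$. Throughout, they are *disjoint*: $\mathcal S_i\cap\mathcal S_j=\{0\}$ for $i\ne j$. A *dictionary* is a matrix $\mathbf X$ whose nonzero columns $x_k$ are partitioned into classes $\mathcal P_1,\dots,\mathcal P_n$ such that $\mathbf X_{\mathcal P_i}$ spans $\mathcal S_i$. Consider
$$\|y\|_{\mathbf X}:=\min\{\|c\|_1:\ \mathbf Xc=y\}.\tag{2}$$
By Kaba et al. (2021, Thm. 1), $\mathbf X$ has the SNSP if and only if, for all $i$ and all $y\in\mathcal S_i$, every minimizer of (2) is supported in $\mathcal P_i$. We use the SNSP only in this form. It cannot hold if two subspaces share a nonzero vector, so disjointness is necessary.

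Let $N_i=|\mathcal P_i|$, and let $M_i$ be the number of extreme points of the dual set
$$\operatorname{im}(\mathbf X_{\mathcal P_i}^\top)\cap[-1,1]^{N_i}.$$
These *dual extreme points* are enumerated in the finite test of Kaba et al. (2021, Thm. 5). The map $\mathbf X_{\mathcal P_i}^\top$ identifies the polar of $\mathcal K(\mathbf X_{\mathcal P_i})$ in $\mathcal S_i$ with the dual set. Hence $M_i$ is the number of facets of $\mathcal K(\mathbf X_{\mathcal P_i})$. It also counts dual certificates, by the following standard argument (cf. Soltanolkotabi & Candès, 2012; Robinson et al., 2019).

**Lemma 1.** *A dictionary has the SNSP if and only if, for every $i$ and every facet $E$ of $\mathcal K(\mathbf X_{\mathcal P_i})$, some linear form $w$ satisfies $w=1$ on $E$ and $|w(x_k)|<1$ for all $k\notin\mathcal P_i$.*

*Proof.* Suppose that $w$ exists, and let $y$ lie in the cone over $E$. Then $y$ has a representation in class $i$ of cost $w(y)$. Every representation costs at least $w(y)$, and costs more if it uses another class.

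Conversely, assume the SNSP and take $y$ in the relative interior of $E$, so that $\|y\|_{\mathbf X}=1$. No minimizer of (2) uses a column outside $\mathcal P_i$. Strict complementarity in linear programming therefore gives $w$ with $w(y)=1$ and $|w(x_k)|\le1$ for all $k$, strictly for $k\notin\mathcal P_i$. Since $y$ is relatively interior, $w=1$ on $E$. ∎

Set $\operatorname{size}(\mathbf X)=\sum_i(N_i+M_i)$. We study the following question.

**(Q)** Given disjoint subspaces, what is the least size of a dictionary with the SNSP?

## 3. A Construction of Dictionaries with the SNSP

We normalize by a sum of seminorms, one vanishing on each subspace, and keep only the extreme points.

**Lemma 2.** *Let $h$ be a gauge on $\mathbb R^m$. For each $j$, let $L_j:\mathbb R^D\to\mathbb R^m$ be linear, zero on $\mathcal S_j$, and injective on every other $\mathcal S_i$. Put*
$$F(x)=\sum_{j=1}^nh(L_jx),\qquad K_i=\{x\in\mathcal S_i:F(x)\le1\}.$$

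*(a) If $h$ is even and $\mathbf X_{\mathcal P_i}$ consists of one vertex from each antipodal pair of $K_i$, then $\mathbf X$ has the SNSP.*

*(b) If $\mathbf X_{\mathcal P_i}$ consists of all vertices of $K_i$, then for $y\in\mathcal S_i$ problem (2) with the constraint $c\ge0$ is feasible, and all its minimizers are supported in $\mathcal P_i$.*

*Proof.* The restriction of $F$ to $\mathcal S_i$ is a gauge with ball $K_i$. So in both cases $y\in\mathcal S_i$ has an admissible representation in class $i$ of cost at most $F(y)$.

Now let $c$ be any admissible representation of $y$. In both cases $|c_k|=F(c_kx_k)$. Applying subadditivity to the terms $j\ne i$, and using $L_iy=0$, we get
$$\|c\|_1=\sum_kF(c_kx_k)\ \ge\ F(y)+\sum_kh(c_kL_ix_k).$$
The last sum is positive unless $c$ is supported in $\mathcal P_i$. ∎

Taking the $\ell_1$-norm on $\mathbb R^d$ for $h$, with generic maps $L_j$, already removes the dependence on the angles. However, it gives $\binom{(n-1)d}{d-1}$ columns in a class of dimension $d$, which is exponential for $n\ge3$.

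### 3.1. Counting Vertices and Facets

To choose a better $h$, we express the size through angle sums. The computation is of the kind used for random projections of polytopes by Grünbaum (1968) and Affentranger & Schneider (1992). What matters here is that the arrangement drops out.

**Lemma 3.** *Let $h$ be a gauge on $\mathbb R^m$ with $m\ge d$. Let $L_j=G_jQ_j$, where $Q_j$ is the orthogonal projector onto $\mathcal S_j^\perp$ and the $G_j\in\mathbb R^{m\times D}$ are independent standard Gaussian matrices. Almost surely, Lemma 2 applies and $K_i$ has at most $f(h)^{n-1}$ facets. The number $I_i$ of incident vertex–facet pairs of $K_i$ satisfies*
$$\mathbb E\,I_i\ \le\ 2\sum_{\substack{r_1,\dots,r_{n-1}\ge0\\ r_1+\dots+r_{n-1}=d_i-1}}\ \prod_{j=1}^{n-1}W_{r_j}(h).\tag{3}$$

*Proof.* We may take $i=n$ and let $j$ range over $[n-1]$. By disjointness, $Q_j$ is injective on $\mathcal S_n$. Since $m\ge d$, so is $L_j$ almost surely.

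On $\mathcal S_n$, the function $F$ is the maximum of the forms $\sum_j\lambda_j\circ L_j$, where each $\lambda_j$ ranges over the $f(h)$ facet forms of $h$. Every facet of $K_n$ is defined by one of these sums. This proves the bound on facets.

The *type* of a nonzero $x\in\mathcal S_n$ is the tuple $(C_j)$ of cones of $h$ whose relative interiors contain the points $L_jx$. A sum $\sum_j\lambda_j\circ L_j$ attains $F$ at $x$ only if each $\lambda_j$ attains $h$ at $L_jx$. So a vertex of type $(C_j)$ lies on at most $\prod_j\varphi(C_j)$ facets.

Fix a tuple $(C_j)$ with codimensions $r_j$, and set
$$Z=\{z\in\mathcal S_n:\ L_jz\in\operatorname{span}C_j\text{ for all }j\}.$$
If $x$ has this type, then $F$ is linear on a neighborhood of $x$ in $Z$. Thus $x$ can be a vertex only if $\dim Z=1$.

Write $G_j=G_j'+G_j''$ by projecting its columns onto $\operatorname{span}C_j$ and onto the orthogonal complement. All these matrices are independent, and $Z$ depends only on the $G_j''$. It is cut out of $\mathcal S_n$ by $\sum_jr_j$ independent Gaussian linear forms. Each form has a density on the dual of $\mathcal S_n$, because $Q_j$ is injective there. Hence, almost surely, $\dim Z=1$ if and only if $\sum_jr_j=d_n-1$.

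In that case, condition on the $G_j''$ and choose $z$ spanning $Z$. The vectors $L_jz=G_j'Q_jz$ are independent, nondegenerate, isotropic Gaussian vectors of the spaces $\operatorname{span}C_j$. So each of the two rays of $Z$ has type $(C_j)$ with probability $\prod_j\alpha(C_j)$. A ray contains at most one vertex. The tuple therefore contributes at most $2\prod_j\alpha(C_j)\varphi(C_j)$ to $\mathbb E I_n$. Summing over tuples gives (3). ∎

## 4. Norms with Small Angle Sums

We need a norm for which every $W_r$ is small. Its ball will be a Hanner polytope, that is, a polytope built from segments by products and $\ell_1$-sums (Hanner, 1956). Figiel et al. (1977) alternated these two operations to show that (1) is sharp; see also Milo (2025).

Having few vertices and facets is not enough for us. The sum (3) involves faces of all dimensions, and an $m$-dimensional Hanner polytope has $3^m$ nonempty faces. We stretch each product so that almost all of these faces have negligible angle. Degenerate polytopes have been used in the study of angle sums by Perles & Shephard (1967) and Camenga (2006).

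**Lemma 4.** *Let $g$ and $h$ be polyhedral norms on $\mathbb R^p$ and $\mathbb R^q$, and let $u_\varepsilon(x,y)=\max\{g(x),\varepsilon h(y)\}$. Then $v(u_\varepsilon)=v(g)v(h)$ and $f(u_\varepsilon)=f(g)+f(h)$. As $\varepsilon\downarrow0$,*
$$A_r(u_\varepsilon)\to A_r(g)\quad\text{and}\quad W_r(u_\varepsilon)\to W_r(g)\qquad(r<p),$$
$$A_r(u_\varepsilon)\to v(g)A_{r-p}(h)\qquad(r\ge p).$$

*Proof.* The ball of $u_\varepsilon$ is a product, which gives the two counts. Its cones are of three kinds, where $C$ is a cone of $g$ and $C'$ is a cone of $h$.

(i) $\{x\in C,\ \varepsilon h(y)\le g(x)\}$. This cone spans $\operatorname{span}C\times\mathbb R^q$. It has the same codimension and the same value of $\varphi$ as $C$, and its angle tends to $\alpha(C)$.

(ii) $\{y\in C',\ g(x)\le\varepsilon h(y)\}$. This cone spans $\mathbb R^p\times\operatorname{span}C'$, and its angle tends to $0$.

(iii) $\{x\in C,\ y\in C',\ g(x)=\varepsilon h(y)\}$. This cone has codimension $\operatorname{codim}C+\operatorname{codim}C'+1$.

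To find the limiting angle in (iii), let $\gamma$ and $\eta$ be the linear forms on $\operatorname{span}C$ and $\operatorname{span}C'$ that agree with $g$ on $C$ and with $h$ on $C'$. The cone equals $H_\varepsilon\cap(C\times C')$ and spans
$$H_\varepsilon=\{(x,y)\in\operatorname{span}C\times\operatorname{span}C':\ \gamma(x)=\varepsilon\eta(y)\}.$$
Project one standard Gaussian vector orthogonally onto each $H_\varepsilon$. The projections converge to a standard Gaussian vector $(x_0,y_0)$ of $\ker\gamma\times\operatorname{span}C'$.

If $\dim C\ge2$, then almost surely $x_0\ne0$. As $\gamma>0$ on $C\setminus\{0\}$, the point $x_0$ lies outside the closed set $C$, so the angle tends to $0$. If $C$ is one of the $v(g)$ rays, then on $H_\varepsilon$ the condition $y\in C'$ implies $x\in C$. The angle then tends to $\alpha(C')$, and the codimension is $p+\operatorname{codim}C'$. Adding the contributions proves the lemma. ∎

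**Lemma 5.** *For every integer $t\ge0$ there is a polyhedral norm $b_t$ on $\mathbb R^{8^t}$ with*
$$\log_2v(b_t)=5\cdot2^t-4,\qquad \log_2\max\{f(b_t),T(b_t)\}\le6\cdot4^t-5\cdot2^t.$$

*Proof.* Take $b_0=|\cdot|$, for which $v=f=T=2$. Given $b_t$, let $u$ be the sum of four copies of $b_t$ on orthogonal factors. A cone of $u$ is a product of four factors, each a cone of $b_t$ or $\{0\}$, and not all $\{0\}$. Angles multiply, so
$$v(u)=4v(b_t),\qquad f(u)=f(b_t)^4,\qquad T(u)=T(b_t)^4.$$

Put $b_{t+1}(x,y)=\max\{u(x),\varepsilon u(y)\}$. By Lemma 4, $v(b_{t+1})=v(u)^2$, which is the stated value, and $f(b_{t+1})=2f(u)\le v(u)^2f(u)$. Also,
$$T(b_{t+1})\to T(u)+v(u)\,(T(u)-1)<v(u)^2T(u).$$
For small $\varepsilon$, both $\log_2f(b_{t+1})$ and $\log_2T(b_{t+1})$ are therefore at most
$$5\cdot2^{t+1}+4(6\cdot4^t-5\cdot2^t)=6\cdot4^{t+1}-5\cdot2^{t+1}.\qquad∎$$

**Proposition 1.** *Let $s=4^t$ with $t\ge0$ an integer. For some $m\ge d$ there is a polyhedral norm $h$ on $\mathbb R^m$ with $f(h)\le d\,2^{6s}$ and*
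$$W_r(h)<(r+1)\,2^{5r/s+12s}\qquad\text{for all }r\ge0.\tag{4}$$

*Proof.* Put $h_1=b_t$ and $h_{l+1}(x,y)=\max\{h_l(x),\varepsilon_lb_t(y)\}$. The norm $h_l$ is defined in dimension $p=l\,8^t$, and
$$v(h_l)\le2^{5\cdot2^tl}=2^{5p/s},\qquad f(h_l)\le l\,2^{6s}.$$

Inequality (4) holds for $h_1$ because $W_r<fT\le2^{12s}$. Suppose that it holds for $h_l$, and let $\varepsilon_l\downarrow0$. For $r<p$ we have $W_r(h_{l+1})\to W_r(h_l)$. For $r\ge p$,
$$\limsup W_r(h_{l+1})\le(l+1)2^{6s}\cdot2^{5p/s}A_{r-p}(b_t)<(r+1)\,2^{5r/s+12s}.$$
Only finitely many $r$ are involved, so (4) holds for $h_{l+1}$ once $\varepsilon_l$ is small. Take $h=h_l$ with $l=\lceil d/8^t\rceil\le d$. ∎

## 5. The Least Size of a Dictionary with the SNSP

**Theorem 1.** *For any $n\ge2$ disjoint subspaces of largest dimension $d$, and any $s\in\{1,4,16,\dots\}$, there is an SNSP dictionary with*
$$\operatorname{size}(\mathbf X)\le3n\binom{d+2n-4}{d-1}2^{\,5d/s+12s\min\{n,d\}}\qquad\text{and}\qquad \max_iM_i\le(d\,2^{6s})^{n-1}.$$

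*Proof.* Apply Lemmas 2(a) and 3 to the norm of Prop. 1. The bound on $M_i$ holds almost surely. In each term of (3), at most $\min\{n,d\}$ of the $r_j$ are nonzero, and $W_0=1$. Moreover,
$$\sum_{r_1+\dots+r_{n-1}=d_i-1}\ \prod_j(r_j+1)=\binom{d_i+2n-4}{d_i-1},$$
since this is the coefficient of $z^{d_i-1}$ in $(1-z)^{-2(n-1)}$. By (4),
$$\mathbb EI_i\le2\binom{d+2n-4}{d-1}2^{\,5d/s+12s\min\{n,d\}}.$$
Finally, $2N_i\le I_i$ and $M_i\le I_i$, so $\operatorname{size}(\mathbf X)\le\frac32\sum_iI_i$. Choose a realization for which this sum is at most its expectation. ∎

For a fixed number of subspaces, this answers **(Q)** up to the constant in the exponent.

**Theorem 2.** *For any $n\ge2$ disjoint subspaces of largest dimension $d$,*
$$\tfrac12\,e^{\sqrt{c_0d}}\ \le\ \min\{\operatorname{size}(\mathbf X):\mathbf X\text{ has the SNSP}\}\ \le\ 3n\,e^{19\sqrt{nd}}.$$

*Proof.* For a class of dimension $d$, inequality (1) gives $\max\{2N_i,M_i\}\ge e^{\sqrt{c_0d}}$. This proves the lower bound.

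For the upper bound, suppose first that $n\le d$. Choose a power of four $s=x\sqrt{d/n}$ with $1/4<x\le1$. Then
$$5d/s+12sn=(5/x+12x)\sqrt{nd}\le23\sqrt{nd}.$$
If $n>d$, take $s=1$, so that the exponent of $2$ in Thm. 1 is $17d\le23\sqrt{nd}$.

For positive integers $a,b$, the inequality $\log(1+x)\le\sqrt x$ gives
$$\binom{a+b}a\le(1+b/a)^a(1+a/b)^b\le e^{2\sqrt{ab}}.$$
So the binomial coefficient in Thm. 1 is at most $e^{2\sqrt{2nd}}$. It remains to note that $23\log2+2\sqrt2<19$. ∎

One can also exchange dual extreme points for columns.

**Corollary 1.** *Fix $n$, and let $s$ be a power of four with $\log d\le s\le\sqrt d$. Any $n$ disjoint $d$-dimensional subspaces have an SNSP dictionary with $\log(2N_i)=O(d/s)$ and $\log M_i=O(s)$ for all $i$. Every class thus attains (1) up to a factor depending only on $n$.*

*Proof.* Apply Thm. 1 and use $\log d\le s\le d/s$. ∎

**Relation with radius and incoherence conditions.** For columns of unit Euclidean length, Kaba et al. (2021, Cor. 2) give the following sufficient condition. For every $i$, the outer radius of $\mathcal S_i\cap\mathcal K(\mathbf X_{\mathcal P_i^c})$ is less than the inner radius $\rho_i$ of $\mathcal K(\mathbf X_{\mathcal P_i})$. They show that it is implied by the incoherence condition of You & Vidal (2015). The next example shows that neither condition can yield a bound like Thm. 2.

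**Example 1.** Let $d\ge2$ and $0<\theta<1/8$. Let $z_1,\dots,z_4\in\mathbb R^2$ be the unit vectors at angles $0,\theta,\pi/2,\pi/2+\theta$, and put $\mathcal S_i=z_i\otimes\mathbb R^d$. The $4d$ columns $z_i\otimes e_k$ have the SNSP, because (2) splits into $d$ planar problems with distinct unit directions.

Now take any unit-length dictionary that satisfies the Euclidean radius condition. Let $\nu_i(x)$ be the norm of $z_i\otimes x$ with respect to the ball $\mathcal K(\mathbf X_{\mathcal P_i})$. Since $z_1=\cos\theta\,z_2-\sin\theta\,z_4$, the condition gives
$$1/\rho_1<\cos\theta\,\nu_2(x)+\sin\theta\,\nu_4(x)$$
for every unit vector $x$. Adding the three analogous inequalities yields $\sum_j1/\rho_j<(1+\theta)\sum_j\nu_j(x)$. As $\nu_j(x)\le1/\rho_j$, the class $i$ with the least inner radius satisfies $1/\rho_i-\nu_i(x)<4\theta/\rho_i$. Choosing $x$ so that $z_i\otimes x$ is a column gives $\rho_i>1-4\theta$.

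The $2N_i$ caps of angular radius $\psi=\arccos(1-4\theta)$ around the signed columns therefore cover the unit sphere of $\mathcal S_i$. Each has normalized measure at most $\frac12\sin^{d-1}\psi$, and $\sin^2\psi\le8\theta$. Hence $N_i\ge(8\theta)^{-(d-1)/2}$.

## 6. The Roles of Signs and of the Number of Subspaces

### 6.1. Nonnegative Coefficients

Inequality (1) requires central symmetry. Without it, the same construction has polynomial size. In the next theorem, $M_i$ denotes the number of facets of the ordinary convex hull of $\mathbf X_{\mathcal P_i}$.

**Theorem 3.** *Any $n\ge2$ disjoint subspaces of largest dimension $d$ have a dictionary with*
$$\sum_i(N_i+M_i)\le4n\binom{d+3n-5}{d-1}$$
*such that, for all $i$ and $y\in\mathcal S_i$, problem (2) with $c\ge0$ is feasible and all its minimizers are supported in $\mathcal P_i$.*

*Proof.* Define $g_1=|\cdot|$ and
$$g_{p+1}(x,y)=\max\{g_p(x)-\varepsilon_py,\ \varepsilon_py\},\qquad(x,y)\in\mathbb R^p\times\mathbb R.$$
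By induction, $g_p$ is a maximum of $p+1$ linear forms and is positive away from the origin. Its ball is thus a simplex, and $W_r(g_p)=(r+1)A_r(g_p)$.

The cones of $g_{p+1}$ correspond to the nonempty proper subsets of its $p+2$ forms. With $C$ ranging over the cones of $g_p$, and with limits taken as $\varepsilon_p\downarrow0$, they are:

- $\{x\in C,\ 2\varepsilon_py\le g_p(x)\}$, of the same codimension as $C$, with angle tending to $\alpha(C)$;
- the ray $\{x=0,\ y\le0\}$;
- $\{g_p(x)\le2\varepsilon_py\}$, with angle tending to $0$;
- $\{x\in C,\ g_p(x)=2\varepsilon_py\}$, which is a ray if $C$ is a ray, and otherwise has angle tending to $0$ by case (iii) in the proof of Lemma 4.

Hence $A_r(g_{p+1})\to A_r(g_p)$ for $r<p$. Also $A_p(g_{p+1})=(p+2)/2$, since each of the $p+2$ rays has angle $1/2$. By induction, the $\varepsilon_p$ can be chosen so that $W_r(g_d)$ is arbitrarily close to $\binom{r+2}2$ for all $r<d$.

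These binomial coefficients have generating function $(1-z)^{-3}$. For $h=g_d$, the right side of (3) is therefore arbitrarily close to $2\binom{d_i+3n-5}{d_i-1}$. Apply Lemma 2(b). Since $N_i+M_i\le2I_i$ and the total is an integer, some realization satisfies the stated bound. ∎

### 6.2. A Quadratic Lower Bound for Planes

For fixed $d$, Thm. 1 with $s=1$ gives size $O(n^d)$. We show that this is sharp for $d=2$, even if only columns are counted. The arrangement is the configuration of skew lines near a hyperbolic paraboloid that Chazelle (1984) used for convex partitions and Paterson & Yao (1990) used for binary space partitions. The idea of charging one object to each grid square comes from that literature. Here the charge is forced by dual certificates.

**Theorem 4.** *For every $q\ge2$ there are $2q$ disjoint planes in $\mathbb R^4$ for which every SNSP dictionary, however scaled, has at least $(q-1)^2/6$ columns. Consequently, the worst-case number of columns for $n$ disjoint planes is $\Theta(n^2)$.*

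*Proof.* Let $p(\sigma,\tau)=(1,\sigma,\tau,\sigma\tau)$, $e=(0,0,0,1)$ and $\varepsilon=1/8$. For $a,b\in[q]$, define
$$\mathcal U_a=\{\xi:\xi_2=a\xi_1,\ \xi_4=a\xi_3\},\qquad \mathcal V_b=\{\xi:\xi_3=b\xi_1,\ \xi_4=b\xi_2+\varepsilon\xi_1\}.$$
Planes of the same family are clearly disjoint. On $\mathcal U_a\cap\mathcal V_b$ we get $\varepsilon\xi_1=0$, and then $\xi=0$. Note that $p(a,\tau)\in\mathcal U_a$ and $p(\sigma,b)+\varepsilon e\in\mathcal V_b$.

Let $\mathbf X$ have the SNSP, and fix $(a_0,b_0)\in[q-1]^2$. For $a\in\{a_0,a_0+1\}$ and $b\in\{b_0,b_0+1\}$, consider the four open segments
$$\{p(a,\tau):b_0-1<\tau<b_0+2\},\qquad\{p(\sigma,b)+\varepsilon e:a_0-1<\sigma<a_0+2\}.$$
We claim that some column is a multiple of a point on one of them.

Suppose not. Then the closure of each segment lies in the cone over a single edge of the polygon $\mathcal K(\mathbf X_{\mathcal P_i})$ of its class. Let $u_a$ and $w_b$ be the forms that Lemma 1 assigns to these edges. Each equals $\|\cdot\|_{\mathbf X}$ on its own closed segment. By the SNSP, each is strictly less than $\|\cdot\|_{\mathbf X}$ at the nonzero points of all other planes. So $\delta_{ab}=u_a-w_b$ is positive on the closed segment in $\mathcal U_a$ and negative on the closed segment in $\mathcal V_b$.

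Expand
$$\delta_{ab}(p(\sigma,\tau))=\kappa_{ab}+\beta_{ab}(\sigma-a)+\gamma_{ab}(\tau-b)+\lambda_{ab}(\sigma-a)(\tau-b),$$
where $\lambda_{ab}=\delta_{ab}(e)$. Evaluating at $p(a,b\pm1)$ gives $\kappa_{ab}>|\gamma_{ab}|$. Evaluating at $p(a\pm1,b)+\varepsilon e$ gives $\kappa_{ab}+|\beta_{ab}|<-\varepsilon\lambda_{ab}$. Together they imply
$$|\kappa_{ab}|+|\beta_{ab}|+|\gamma_{ab}|<2\varepsilon|\lambda_{ab}|.\tag{5}$$

Let $\Lambda$ be the largest of the four numbers $|\lambda_{ab}|$. Let $(\sigma,\tau)$ be the corner of the square opposite to one where $\Lambda$ is attained. Evaluate the identity $\sum_{a,b}(-1)^{a+b}\delta_{ab}=0$ at $p(\sigma,\tau)$. One of the four product terms has absolute value $\Lambda$, and the other three vanish. By (5), we get $\Lambda<8\varepsilon\Lambda=\Lambda$. This contradiction proves the claim.

A column lies in one plane and is a multiple of at most one point with first coordinate $1$. It therefore serves at most $2\cdot3$ pairs $(a_0,b_0)$, which proves the lower bound. For odd $n$, add any further disjoint plane; deleting its class preserves the SNSP of the others. The upper bound is Thm. 1 with $d=2$ and $s=1$. ∎

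## 7. Conclusion

When the columns can be designed and scaled, small angles do not force large dictionaries. For any fixed number of disjoint subspaces, the least total number of columns and dual extreme points of an SNSP dictionary is $e^{\Theta(\sqrt d)}$. This is the same order, in the exponent, as for a single subspace with no recovery requirement.

The results concern exact recovery with designed dictionaries. They give no noise margin, and they do not bound the nullspace extreme points that also enter the finite test of Kaba et al. (2021). The lower bound in Thm. 2 is on columns and dual extreme points together. Whether polynomially many columns alone always suffice for fixed $n$ remains open, as does the optimal dependence on $n$ for $d\ge3$.
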